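# Differentially Private Frequency Estimation by Sampling Alone: Nearly Optimal Encodings for Large Populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sampling-based frequency estimation, each of $n$ users holds one of $N$ items and, with a common probability $p$, adds a fixed encoding of it to a secure sum. With one-hot encoding, privacy requires every item to be frequent, and the mechanism of Yang et al. estimates the counts with total squared error of order $n/\epsilon$. This paper studies how far a change of encoding can go. We assume $\epsilon\le1$, $\delta\le\epsilon/10$ and $N\le\epsilon n$. For $n\ge N^{2+o(1)}\,\mathrm{polylog}(n/\delta)$, we construct fixed, public, user-dependent encodings that are $(\epsilon,\delta)$-differentially private on every data set and have error $(N^{2+o(1)}+N/\epsilon^2)\,\mathrm{polylog}(n/\delta)$. The sampling coin remains a user's only randomness. We then prove that every private scheme of this kind, over any abelian group and with any estimator, has error $\Omega(N/\epsilon^2+\min\{N^2/\ln^2N,\sqrt n/\ln n\})$. Hence the construction is nearly optimal when also $n\ge N^4$. We further show that nearly unbiased linear schemes with $p\ge2\delta$ need $\Omega(N^2)$ users, and that for $N\ge3$ an encoding shared by all users has error $\Omega(n)$.

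## 1 Introduction

Frequency estimation is one of the first statistics that a service provider computes from its users' data. Secure aggregation hides the individual reports, but the aggregate must still be randomized to satisfy differential privacy (DP for short). Sampling is an attractive source of this randomness, since it asks each user for only one coin toss.

Yang, Tjuawinata, Lam, Zhu and Zhao [1] proposed a mechanism of this kind, called $\mathtt{DPDS}$. Each user secret-shares the one-hot encoding of her item with probability $p=1-e^{-\epsilon}$, and the zero vector otherwise. The server learns only the sum. This has two limitations. Privacy is claimed only when every item has many holders, and the total squared error of the counts is $n/(e^\epsilon-1)$. A trusted server adding Laplace noise needs no assumption on the data and has error $O(N/\epsilon^2)$ [2].

In this work, we ask whether these limitations come from sampling or from the encoding. We keep the architecture of $\mathtt{DPDS}$ and change only the table that maps items to reports. We first show that both limitations can be removed. Each user receives a public weight and a public offset, so that her absence perturbs the sum in a prescribed direction. With $N^{2+o(1)}\mathrm{polylog}(n/\delta)$ users or more, the resulting scheme is private on all data sets, and its error depends only polylogarithmically on $n$.

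This is harder than distributed noise generation, because an absent user removes her item together with her offset, and the items can be chosen to cancel the offsets. Suppose that the sum is mapped to a circle on which the $N$ possible reports of each user are evenly spread. If every user holds the item whose report is closest to zero, each absence moves the sum by about $1/N$. It then takes about $N^2$ absences to hide one user.

Our main lower bound shows that, for $n\ge N^4$, every private and sufficiently accurate scheme admits such a map, whatever its group and estimator. Thus, for large populations and constant $\epsilon$, sampling alone loses a factor of about $N$ to a trusted server. For linear schemes, the same argument shows that the number of users required by our construction is nearly minimal. Lastly, we show that different users must have different tables when $N\ge3$.

Section 2 defines the model. Section 3 gives the construction and Section 4 the lower bounds. Section 5 discusses related work, and Section 6 concludes.

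## 2 Preliminaries

### 2.1 Problem Definition

User $i\in[n]$ holds an item $x_i\in[N]$, where $N\ge2$. The vector of counts is $\Pi(x)=\sum_i\mathbf e_{x_i}$.

**Definition 2.1 (Sampling scheme).** A sampling scheme consists of an abelian group $G$, fixed public tables $f_i:[N]\to G$, a probability $p$, and an estimator $\mathcal A:G\to\mathbb R^N$. The server observes
$$Y=\sum_{i=1}^nB_i\,f_i(x_i),$$
where the $B_i$ are independent Bernoulli$(p)$ variables. User $i$ *abstains* if $B_i=0$, and we write $\eta=1-p$. The *error* is
$$\mathcal E=\max_x\ \mathbb E\,|\mathcal A(Y)-\Pi(x)|^2 .$$
The scheme is *linear* if $G=\mathbb Z^k$ for some $k$, the estimator is affine, and its bias has norm at most $1/(50N^2)$ on every data set.

The error of the normalized frequencies, as measured in [1], is $\mathcal E/n^2$. The mechanism $\mathtt{DPDS}$ is a linear scheme, since its field is large enough that the sum never wraps around.

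We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Euclidean distance to the nearest integer point. We put $\omega(t)=e^{2\pi\mathrm it}$. A *character* of $G$ is a homomorphism $G\to\mathbb R/\mathbb Z$. The *order* of a rational vector $\tau$ is the least integer $d\ge1$ for which $d\tau$ is integral.

### 2.2 Differential Privacy

**Definition 2.2 ([2]).** A scheme is $(\epsilon,\delta)$-DP if $\Pr_x[Y\in E]\le e^\epsilon\Pr_{x'}[Y\in E]+\delta$ for every event $E$ and all data sets $x,x'$ that differ in one user's item.

The data sets are unrestricted and may depend on the tables. As in [1], the server does not collude with users. **Throughout the paper, $0<\epsilon\le1$, $0<\delta\le\epsilon/10$ and $N\le\epsilon n$.** The outputs on neighbouring data sets then have total variation distance at most
$$1-(1-\delta)/e\le0.67. \tag{1}$$

For a random vector $W$, let $\mathrm{dist}_W(v)$ be the total variation distance between $W$ and $W+v$. It is even and subadditive in $v$. It does not increase when an independent vector is added to $W$.

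### 2.3 Two Facts from Number Theory

Let $\Delta$ be the largest number of divisors of an integer in $[N]$. The classical divisor bound gives $\Delta=N^{o(1)}$. We also use the following theorem.

**Proposition 2.1 (Iwaniec [3]).** There is an absolute constant $C_0$ such that, for every $q\ge2$, any $\lceil C_0\ln^2q\rceil$ consecutive integers include one coprime to $q$.

## 3 Proposed Solution

### 3.1 Sampling with Public Offsets

Let $C$ be a sufficiently large absolute constant, and set
$$L=\lceil C\ln(n/\delta)\rceil,\quad T=400\Delta,\quad D=20N,\quad s=TL^7,\quad \ell=\lceil\log_2(2/\epsilon)\rceil,$$
$$R=n^{10},\quad M=R\lceil\sqrt N\rceil,\quad \Lambda=1000N^2T^2L^{19}.$$

Every table has the form $f_i(x)=w_i\mathbf e_x+r_i\in\mathbb Z^N$, with a *weight* $w_i$ and an *offset* $r_i$. A *unit* is a set of $\lceil1/\eta\rceil$ users, and a *pool* is a set of users with the same table. A *batch* consists of the following disjoint pools.

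| Kind | One pool for each | Weight | Offset | Units per pool |
|---|---|---|---|---|
| Dense | $j\in[NL^2]$ | $M$ | i.i.d. entries $\mathrm{Bin}(2R^2,\frac12)-R^2$ | $64NLs^2$ |
| Sparse | $a\in[N]$, $j\in[L]$ | $M$ | $t\mathbf e_a$, $t$ uniform in $[TM]$ | $64NLs^2$ |
| Residue | $d\in[D]$, $a\in[N]$, $0\le j\le\log_2D$ | $d\lceil M/d\rceil$ | $2^j\mathbf e_a$ | $L^4$ |
| Coarse | $a\in[N]$, $0\le j\le\ell$ | $M$ | $2^jM\mathbf e_a$ | $L^4$ |

The dense and sparse pools form the *core*. Their offsets are drawn independently, once, and are then fixed and published. The draw serves only to find offsets that satisfy Lemma 3.1.

> **Algorithm 1: Sampling with public offsets ($\mathtt{SPO}$)**
>
> **Setup:** Form $4L^2$ disjoint batches with the same tables. All other users have weight $M$ and offset $0$.
>
> 1. *[User side]* User $i$ adds $w_i\mathbf e_{x_i}+r_i$ to the secure sum with probability $p$, and adds $0$ otherwise.
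> 2. *[Server side]* The server receives $Y$ and outputs $(Y-p\sum_ir_i)/(pM)$.

**Theorem 3.1.** Suppose that $p\ge1/2$ and $n(1-p)\ge\Lambda$. There are fixed offsets for which $\mathtt{SPO}$ is a linear $(\epsilon,\delta)$-DP scheme with
$$\mathcal E=O\big(n(1-p)+N^2\Delta^4L^{21}+NL^6/\epsilon^2\big).$$
In particular, if $n\ge2\Lambda$, then $p=1-\Lambda/n$ gives $\mathcal E\le(N^{2+o(1)}+N/\epsilon^2)\,\mathrm{polylog}(n/\delta)$.

*Discussion.* The core hides short shifts whose entries are divisible by some $d\le D$, where $d$ depends on the data. The residue pools remove this divisibility condition, and the coarse pools hide shifts that are $1/\epsilon$ times longer. Repetition over batches then gives $(\epsilon,\delta)$-DP.

The batches contain at most $0.6\Lambda$ units of at most $1.5/\eta$ users each, so there are enough users. The hypothesis also gives $TL\le n$ and $D\le n$.

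### 3.2 The Core Pools

Fix a data set and a batch. A *slot* is a set of $32Ls^2\lceil1/\eta\rceil$ users of one core pool who all hold the same item. A core pool has the size of $2N$ slots, and each item leaves less than one slot unfilled. We can therefore choose $N$ disjoint slots in each core pool.

Let $g_1,\dots,g_m$ be the reports of these slots, where $m\le n$, and let $Q$ be the matrix with these columns. For $\varphi\in\mathbb R^N$, define
$$\nu(\varphi)=\|Q^{\mathsf T}\varphi\|=\Big(\sum_i\|\langle\varphi,g_i\rangle\|^2\Big)^{1/2}.$$
The function $\nu$ is subadditive and $\mathbb Z^N$-periodic. Put $\Gamma=TLM$ and $\rho=\sqrt N/(256TL^2)$. A *cell* is a subset of $\mathbb R^N/\mathbb Z^N$ of diameter at most $1/(8\Gamma)$.

**Lemma 3.1.** There are core offsets such that, whatever items the slots hold, all $|g_i|\le\Gamma$ and the following hold.

(a) If $\nu(\varphi)\le1/(2T)$, then $\varphi=\tau+\xi$, where $\tau$ has order at most $D$ and $|\xi|_\infty\le3L/M$.

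(b) The set $\{\varphi:\nu(\varphi)\le\rho\}$ is covered by at most $e^{L^2}/4$ cells.

*Proof.* We impose four events on the random offsets. Each has probability at least $0.9$ when $C$ is large. The first is that all entries of the dense offsets are at most $R\sqrt L$ in absolute value, which follows from Hoeffding's inequality. It gives $|g_i|\le\Gamma$.

Let $\Omega=n^{20}$. Moving $\varphi$ to the nearest point of the grid $\Omega^{-1}\mathbb Z^N$ changes $\varphi$ by at most $n^{-19}$ and $\nu(\varphi)$ by at most $n^{-6}$. The grid has $\Omega^N$ points modulo $\mathbb Z^N$. For (a), it therefore suffices to treat grid points with $\nu(\varphi)\le1/T$ and to obtain $|\xi|_\infty\le2L/M$.

A dense offset $r$ satisfies
$$0\le\mathbb E\,\omega(\langle\varphi,r\rangle)=\prod_a\cos^{2R^2}(\pi\varphi_a)\le e^{-R^2\|\varphi\|^2}. \tag{2}$$

*Step 1: a common denominator.* Suppose that a grid point $\varphi$ has $\|h\varphi\|>L/R$ for all $h\in[D]$. The Fejér kernel $F(y)=\sum_{|h|<D}(1-|h|/D)\,\omega(hy)$ is nonnegative, and it is at least $4D/\pi^2$ when $\|y\|\le1/(2D)$. By (2), $\mathbb E\,F(\langle\varphi,r\rangle+y)\le2$ for every $y$. Hence
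$$\Pr\big[\exists x:\ \|\langle\varphi,r+M\mathbf e_x\rangle\|\le1/(2D)\big]\le5N/D=1/4 .$$
This happens for half or more of the dense pools with probability at most $e^{-NL^2/8}$. By a union bound, we may assume that it happens for fewer than half, for every such $\varphi$. Each pool has $N$ slots, so
$$\nu(\varphi)^2\ge N\cdot\frac{NL^2}2\cdot\frac1{4D^2}>\frac1{T^2}.$$

Thus every grid point with $\nu(\varphi)\le1/T$ has the form $\tau+\xi$, where $d\tau\in\mathbb Z^N$ and $|\xi|\le L/(dR)$ for some $d\le D$. If $d>\sqrt N$, then $|\xi|\le2L/M$, as required.

*Step 2: small denominators.* Suppose that $d\le\sqrt N$. Let $d_x$ be the order of $\tau_x$, which divides $d$, and put
$$\mathcal B=\{x:\ d_x|\xi_x|\ge1/(TM)\}.$$
To finish (a), we show that $\mathcal B$ is empty.

We first claim that, for $a\in\mathcal B$, for $t$ uniform in $[TM]$, and for any arc $\alpha$ of length $\lambda\ge L/R$,
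$$\Pr[t\varphi_a\in\alpha]\le6\lambda. \tag{3}$$
By subdividing the arc, we may assume that $\lambda\le1/d_a$. If $t\varphi_a\in\alpha$, then the real number $t\xi_a$ lies in an interval $\alpha+j/d_a$ with $j/d_a\equiv-t\tau_a\pmod 1$. The integer $j$ determines $t$ modulo $d_a$. At most $d_aTM|\xi_a|+2\le3d_aTM|\xi_a|$ of these intervals meet the range of $t\xi_a$. Since $d_a|\xi_a|\le L/R\le\lambda$, each interval accounts for at most $2\lambda/(d_a|\xi_a|)$ values of $t$. This proves (3).

Suppose that $b=|\mathcal B|\ge1$. Let $\mathcal V$ consist of the points $y\in\mathbb R/\mathbb Z$ such that

- $\|d'y\|\le2/T$ for some divisor $d'$ of $d$, or
- $\|y+M\varphi_x\|\le1/(200b)$ for some $x\in\mathcal B$.

This is a union of arcs, each longer than $L/R$, of total length at most $4\Delta/T+1/100=1/50$. There are $bL$ sparse pools with coordinate $a\in\mathcal B$. By (3) and Hoeffding's inequality, half or more of them have $t\varphi_a\in\mathcal V$ with probability at most $e^{-bL/4}$.

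This event is specified by $d$, $\mathcal B$ and $(\varphi_x)_{x\in\mathcal B}$, for which there are at most $N(N\Omega)^b$ choices. After a union bound over these choices and over $b$, we may assume that it never occurs.

Consider one of these pools with $t\varphi_a\notin\mathcal V$, and any item $x$. If $x\in\mathcal B$, then $\|t\varphi_a+M\varphi_x\|>1/(200b)$. If $x\notin\mathcal B$, then $\|d_xM\varphi_x\|<1/T$ while $\|d_xt\varphi_a\|>2/T$, so $\|t\varphi_a+M\varphi_x\|>1/(T\sqrt N)$. Therefore
$$\nu(\varphi)^2\ge N\cdot\frac{bL}2\cdot\min\Big\{\frac1{(200b)^2},\frac1{T^2N}\Big\}>\frac1{T^2},$$
which is a contradiction.

*Step 3: covering.* Let $k=\lceil3\ln(8N)\rceil$. Call a tuple of grid points *separated* if $\|\sum_jc_j\varphi_j\|>L/R$ for every nonzero vector $c$ with entries in $\{-1,0,1\}$. For a separated $k$-tuple and any $y_1,\dots,y_k$, expanding the product and using (2) gives
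$$\mathbb E\prod_j\big(1+\cos2\pi(\langle\varphi_j,r\rangle+y_j)\big)\le1+2^ke^{-L^2}\le2 .$$
Hence
$$\Pr\big[\exists x\ \forall j:\ \|\langle\varphi_j,r+M\mathbf e_x\rangle\|\le1/6\big]\le2N(2/3)^k\le1/4 .$$
There are at most $\Omega^{Nk}$ tuples. As in Step 1, we may assume that this happens for fewer than half of the dense pools, for every separated $k$-tuple. Such a tuple then has $\sum_j\nu(\varphi_j)^2\ge N^2L^2/72>kN^2$.

A maximal separated tuple of grid points with $\nu\le N$ therefore has fewer than $k$ members. Call its $\{-1,0,1\}$-combinations *centres*. By maximality, every $\varphi\in\mathbb R^N$ with $\nu(\varphi)\le N/2$ is within $2L/R$ of one of these at most $3^k$ centres, modulo $\mathbb Z^N$.

Let $J$ be the power of two in $[32L\Gamma/R,\,64L\Gamma/R)$, so that $J\rho\le N/2$. For each $\varphi$ with $\nu(\varphi)\le\rho$, record a nearby centre for each of $\varphi,2\varphi,4\varphi,\dots,J\varphi$. If $\varphi$ and $\varphi'$ have the same record, then $\|2^j(\varphi-\varphi')\|\le4L/R<1/4$ whenever $2^j\le J$. Each doubling then doubles this distance exactly, so $\|\varphi-\varphi'\|\le4L/(RJ)\le1/(8\Gamma)$. The number of records is at most $3^{k(1+\log_2J)}\le e^{L^2}/4$. ∎

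The next lemma converts information about $\nu$ into invariance under shifts. It holds for any integer matrix $Q$. Let $P$ be the orthogonal projection onto $\ker Q$, and let $\lfloor\cdot\rceil$ denote rounding to the nearest integer in each coordinate.

**Lemma 3.2.** Let $X\sim\mathcal N(0,s^2I_m)$ and $\Theta=\sum_{y\in P\mathbb Z^m}e^{-s^2|y|^2}$. If $\|\langle\varphi,v\rangle\|\le A\,\nu(\varphi)$ for all $\varphi\in\mathbb R^N$, then
$$\mathrm{dist}_{Q\lfloor X\rceil}(v)\le\frac As\big(1+\sqrt{\ln\Theta}\big).$$

*Proof.* Every $\varphi$ that is integral on $Q\mathbb Z^m$ is integral on $v$. By duality, $v=Qc$ for some $c\in\mathbb Z^m$. Let $K=\ker Q\cap\mathbb Z^m$. The vector $Q\lfloor X\rceil$ is a function of $X$ modulo $K$, and replacing $X$ by $X+c$ adds $v$ to it. Moreover, $X$ modulo $K$ consists of two independent parts, namely $X-PX$ and $PX$ modulo $K$. We bound the effect of the shift on each part.

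Write $c-Pc=Q^{\mathsf T}\xi$. The hypothesis, applied to small multiples of $\xi$, gives $|c-Pc|^2=\langle\xi,v\rangle\le A|c-Pc|$. So the first part contributes at most $A/s$.

Since $K$ is a direct summand of $\mathbb Z^m$, its dual lattice in $\ker Q$ is $P\mathbb Z^m$. Each dual vector has the form $y=z-Q^{\mathsf T}\varphi$ with $z\in\mathbb Z^m$. Hence
$$\|\langle y,Pc\rangle\|=\|\langle\varphi,v\rangle\|\le A\nu(\varphi)\le A|y|.$$

Let $h_t$ be the density, relative to the uniform probability measure on the torus $\ker Q/K$, of a centred Gaussian with variance $t$ in each direction. By Parseval's identity,
$$\int\big(\sqrt{h_t}-\sqrt{h_t(\cdot-Pc)}\big)^2\le A^2\int|\nabla\sqrt{h_t}|^2 .$$
The left side bounds the squared total variation distance between $h_t$ and its shift.

The heat equation gives de Bruijn's identity $\frac{d}{dt}\int h_t\ln h_t=-2\int|\nabla\sqrt{h_t}|^2$. The integral $\int h_t\ln h_t$ is nonnegative, and at $t=s^2/2$ it is at most $\ln\int h_t^2\le\ln\Theta$. Thus some $t\in[s^2/2,s^2]$ has $\int|\nabla\sqrt{h_t}|^2\le(\ln\Theta)/s^2$. Raising the variance from $t$ to $s^2$ cannot increase the distance. So the second part contributes at most $A\sqrt{\ln\Theta}/s$. ∎

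**Lemma 3.3.** Let $W_0$ be the sum of $f_i(x_i)$ over the abstaining core users of a batch. For every data set there is $d\le D$ such that $\mathrm{dist}_{W_0}(v)\le L^{-2}$ for all $v\in d\mathbb Z^N$ with $|v|_1\le2M$.

*Proof. Step 1: choosing $d$.* A signed sum of three vectors of order at most $D$ is either zero or has an entry of absolute value at least $D^{-3}>9L/M$. So the decomposition in Lemma 3.1(a) is unique. It is also additive whenever $\varphi$, $\varphi'$ and $\varphi+\varphi'$ all have $\nu\le1/(2T)$. Applying it to the multiples $j\varphi$ with $j\le1/(2T\nu(\varphi))$ gives
$$|\xi(\varphi)|_\infty\le12TL\,\nu(\varphi)/M. \tag{4}$$

Let $\Phi=\{\varphi:\nu(\varphi)\le1/(2TL^3)\}$. We claim that the orders of $\tau(\varphi)$, for $\varphi\in\Phi$, all divide a single $d\le D$.

Let $\tau,\tau'$ have orders at most $D$, with least common multiple $q$. For each prime dividing $q$, the order of $\tau+c\tau'$ contains the same power of that prime as $q$ does, except when $c$ lies in at most one residue class modulo the prime. By the Chinese remainder theorem and Proposition 2.1, some $c\in[L^2]$ makes the order exactly $q$.

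Start with $\varphi^*=0$. While some $\varphi\in\Phi$ has $\tau(\varphi)$ of order not dividing that of $\tau(\varphi^*)$, replace $\varphi^*$ by $\varphi^*+c\varphi$ for such a $c$. Each step at least doubles the order. During the first $L$ steps we have $\nu(\varphi^*)\le1/(2T)$, so the order is at most $D$. The process therefore stops within $\log_2D<L$ steps, which proves the claim.

Now let $v\in d\mathbb Z^N$ with $|v|_1\le2M$. For $\varphi\in\Phi$, (4) gives $\|\langle\varphi,v\rangle\|\le24TL\,\nu(\varphi)$. For $\varphi\notin\Phi$, we have $\|\langle\varphi,v\rangle\|\le1/2\le TL^3\nu(\varphi)$. Thus Lemma 3.2 applies with $A=TL^3$.

*Step 2: bounding $\Theta$.* Fix a cell and a representative $\varphi_0\in\mathbb R^N$ of one of its points, and put $z^0=\lfloor Q^{\mathsf T}\varphi_0\rceil$. Consider the vectors $y=Pz=z-Q^{\mathsf T}\varphi$ with $\varphi$ in this cell. After an integer shift of $\varphi$ and the corresponding change of $z$, we may assume that $|\varphi-\varphi_0|\le1/(8\Gamma)$. Whenever $z_i\ne z_i^0$,
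$$|y_i|\ge|z_i-z_i^0|-\tfrac12-\tfrac18\ge\tfrac38|z_i-z_i^0|.$$
The sum of $e^{-s^2|y|^2/2}$ over these vectors is therefore at most $\big(\sum_{j\in\mathbb Z}e^{-s^2j^2/16}\big)^m\le2$.

Vectors with $|y|\le\rho$ have $\nu(\varphi)\le\rho$, so they belong to the cells of Lemma 3.1(b). The whole torus is covered by $\Omega^N$ cells. Since $s^2\rho^2=NL^{10}/256^2$,
$$\Theta\le e^{L^2}/2+2\Omega^Ne^{-s^2\rho^2/2}\le e^{L^2}.$$
Lemma 3.2 now gives $\mathrm{dist}_{Q\lfloor X\rceil}(v)\le2/L^3$.

*Step 3: from Gaussians to abstentions.* Split each slot into $L$ equal parts. Generate each abstention as the product of two coins with biases $2\eta$ and $1/2$. In a given part, at least $32s^2$ of the first coins succeed with probability at least $1/2$. In that case the number of abstentions has an independent $\mathrm{Bin}(32s^2,1/2)$ summand.

This binomial has central mass at least $1/(8s)$. Multiplying the ratios of consecutive masses shows that its mass at $16s^2+j$ is at least $e^{-j^2/(8s^2)}/(8s)$ for $|j|\le8s^2$. On the other hand,
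$$\Pr[\lfloor X_1\rceil=j]\le e^{-j^2/(8s^2)}/(s\sqrt{2\pi}).$$
So the centred binomial is a mixture that gives weight $1/4$ to the law of $\lfloor X_1\rceil$ conditioned on $|\lfloor X_1\rceil|\le8s^2$.

Except with probability $m(7/8)^L$, every slot contains such a summand. Conditioning on all the other randomness, and then removing the truncation, gives
$$\mathrm{dist}_{W_0}(v)\le2/L^3+m(7/8)^L+4me^{-32s^2}\le L^{-2}. \qquad\blacksquare$$

### 3.3 Proof of Theorem 3.1

**Privacy analysis:**

We first show that a residue or coarse pool hides its own offset. Let the pool have weight $w$ and offset $r$, and let $Z$ be the sum of $f_i(x_i)$ over its abstaining users. For any $W'$ independent of this pool,
$$\mathrm{dist}_{W'+Z}(r)\le2/L^2+\max_x\mathrm{dist}_{W'}(w\mathbf e_x). \tag{5}$$

To see this, make one more uniformly chosen user of the pool abstain. The abstaining set is uniform given its size, so its law changes by the distance between a binomial variable and its shift by one. This distance is the largest binomial mass, which is at most $2/L^2$ because the variance is at least $L^4/2$. It includes the case in which no user is left to choose. The extra user adds $r+w\mathbf e_x$ for some $x$. Conditionally on all choices within the pool, removing $w\mathbf e_x$ costs at most the second term of (5).

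Take $d$ from Lemma 3.3, and let $W_1$ be the abstainers' sum over the core and residue pools of the batch. Applying (5) to the pools of weight $d\lceil M/d\rceil$ gives $\mathrm{dist}_{W_1}(2^j\mathbf e_a)\le3/L^2$ whenever $2^j\le D$. An integer $0\le t\le2M$ is a multiple of $d$ plus at most $1+\log_2D$ such powers of two. Hence $\mathrm{dist}_{W_1}(t\mathbf e_a)\le1/L$.

Let $W$ be the abstainers' sum over the whole batch. Applying (5) to the coarse pools gives $\mathrm{dist}_W(2^jM\mathbf e_a)\le2/L$ for $j\le\ell$. Every weight $w$ in the scheme satisfies $0\le2^j(w-M)\le M$. Therefore
$$\mathrm{dist}_W\big(2^jw(\mathbf e_a-\mathbf e_b)\big)\le6/L\le1/2\qquad(0\le j\le\ell). \tag{6}$$

Now let two data sets differ in one user, and condition on her coin. If she abstains, the outputs have the same law. Otherwise they differ by a shift $v=w(\mathbf e_a-\mathbf e_b)$. To each $j\in\{0,\dots,\ell\}$, assign $4L$ batches that do not contain her, using each batch at most once.

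Consider a batch assigned to $j$, and let $\mu$ be the law of its $W$. By (6), the measure $\min\{\mu(z),\mu(z+2^jv)\}$ has mass at least $1/2$. The average of this measure and its translate by $2^jv$ is at most $\mu$. So, with probability $1/2$, the batch has an independent summand $\beta2^jv$, where $\beta$ is a fair bit.

Except with probability $(\ell+1)e^{-L/2}$, we obtain $L$ such bits for every $j$. Conditionally on the remaining randomness, the output is then a fixed vector minus $Uv$, where $U$ is a sum of $L$ independent uniform variables on $\{0,\dots,2^{\ell+1}-1\}$. It remains to compare $U$ with $U\pm1$.

The variable $U$ has an independent summand $2^\ell\,\mathrm{Bin}(L,1/2)$. For $j\ge L/3$, the binomial mass at $j$ is at most $e$ times the mass at $j-1$. Thus every set $E$ satisfies
$$\Pr[U\in E]\le e\Pr[U+2^\ell\in E]+e^{-L/18}.$$

The mass function $\mu_U$ is log-concave, being a convolution of log-concave sequences. Let $E_0=\{u:\mu_U(u)>e^\epsilon\mu_U(u-1)\}$. For $u\in E_0$, log-concavity gives $\mu_U(u-2^\ell)\le e^{-\epsilon2^\ell}\mu_U(u)\le e^{-2}\mu_U(u)$. Taking $E=E_0$ above yields $\Pr[U\in E_0]\le2e^{-L/18}$. Hence, for every $E$,
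$$\Pr[U\in E]\le e^\epsilon\Pr[U+1\in E]+2e^{-L/18}.$$
The same holds for $U-1$ by symmetry. Since $(\ell+1)e^{-L/2}+2e^{-L/18}\le\delta$, the scheme is $(\epsilon,\delta)$-DP.

**Utility analysis:**

The estimate has mean $\sum_i(w_i/M)\mathbf e_{x_i}$, so its bias is at most $nD/M\le1/(50N^2)$. Its total variance is at most $2\eta\sum_i|f_i(x_i)|^2/M^2$. The users outside the batches contribute at most $2n\eta$. The core and residue pools contribute $O(\Lambda T^2L^2)$. The coarse pools contribute $O(NL^6\sum_{j\le\ell}4^j)=O(NL^6/\epsilon^2)$. This proves Theorem 3.1. ∎

**Complexity analysis:**

All entries of $Y$ are at most $n^{13}$ in absolute value. The secret-sharing protocol of [1] therefore computes $Y$ over $\mathbb F_q^N$ for any prime $q>2n^{13}$. With the smallest such prime, a report has $O(N\log n)$ bits, as in $\mathtt{DPDS}$. Apart from generating shares, each user still performs one Bernoulli trial.

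## 4 Lower Bounds

In this section, all schemes are $(\epsilon,\delta)$-DP, and all implied constants are absolute.

**Lemma 4.1.** Every scheme has $\mathcal E\ge n\eta/2$ and $\mathcal E=\Omega(N/\epsilon^2)$.

*Proof.* Draw the items independently and uniformly. Even given all coins and all participants' items, each abstaining user contributes variance $1-1/N$ to $\Pi$. This gives the first bound.

The second is the standard private Assouad argument [4]. Form $\lfloor N/2\rfloor$ pairs of items and assign $\lfloor1/\epsilon\rfloor$ users to each pair. A fair bit decides which item of the pair all these users hold, and the other users' items are fixed. By group privacy, changing one bit changes the output by at most $0.7$ in total variation. Each pair therefore contributes $\Omega(1/\epsilon^2)$ to the error. ∎

**Lemma 4.2.** Suppose that $p\ge2\delta$. Let $\varphi$ be a character and $x$ a data set such that $\|\varphi(f_j(b)-f_j(x_j))\|\ge1/4$ for some user $j$ and item $b$. Then
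$$\eta\sum_i\|\varphi(f_i(x_i))\|^2\ge1/512 .$$

*Proof.* Let $\theta_i\in[-1/2,1/2]$ represent $\varphi(f_i(x_i))$. Let $\gamma$ be the probability that $|\sum_i(B_i-p)\theta_i|\ge1/8$. By Chebyshev's inequality, $\gamma\le64p\eta\sum_i\theta_i^2$.

The event $\|\varphi(Y)-p\sum_i\theta_i\|\ge1/8$ has probability at most $\gamma$ on $x$. After $x_j$ is replaced by $b$, it has probability at least $p-\gamma$. Privacy gives $p-\gamma\le e\gamma+p/2$, so $\gamma\ge p/8$. ∎

### 4.1 Linear Schemes

**Theorem 4.1.** Every linear scheme with $p\ge2\delta$ has $n(1-p)\ge N^2/512$. In particular, $n\ge N^2/512$ and $\mathcal E\ge N^2/1024$.

*Proof.* Let $\mathcal A_0$ be the linear part of the estimator. Put $u=(1/N,2/N,\dots,1)$ and $\varphi(y)=p\langle u,\mathcal A_0y\rangle\bmod1$. Comparing the means on two neighbouring data sets shows that $p\mathcal A_0(f_i(a)-f_i(b))$ is within $1/(25N^2)$ of $\mathbf e_a-\mathbf e_b$. Hence $\varphi(f_i(a)-f_i(b))$ is within $1/(25N)$ of $(a-b)/N$.

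Every user therefore has an item $x_i$ with $\|\varphi(f_i(x_i))\|\le1/N$, and another item whose value is at distance at least $1/4$ from it. Lemmas 4.2 and 4.1 give the result. ∎

*Discussion.* By Theorems 3.1 and 4.1, the smallest population that admits a linear scheme with $p\ge2\delta$ is $N^2$, up to factors $N^{o(1)}$ and $\mathrm{polylog}(n/\delta)$. This is a limit on what sampling can offer to the small user bases that motivated [1], if privacy is required on all data sets.

### 4.2 Arbitrary Groups and Estimators

**Theorem 4.2.** Every sampling scheme has
$$\mathcal E=\Omega\Big(\frac N{\epsilon^2}+\min\Big\{\frac{N^2}{\ln^2N},\ \frac{\sqrt n}{\ln n}\Big\}\Big).$$

*Discussion.* If $n\ge\max\{N^4,2\Lambda\}$, then Theorems 3.1 and 4.2 show that the optimal error is $N^2+N/\epsilon^2$, up to factors $N^{o(1)}$ and $\mathrm{polylog}(n/\delta)$.

A general estimator does not supply a character, so we have to construct one. We may assume that $G$ is generated by the reports. A finitely generated abelian group has a finite quotient that separates all possible outputs, so we may also assume that $G$ is finite. By Lemma 4.1, we may assume that $N$ and $n$ exceed a large constant and that $1\le\mathcal E\le\sqrt n$. Then $\eta\le2\mathcal E/n\le1/50$.

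The first step uses privacy to show that the reports have few generators.

**Lemma 4.3.** There are $g_1,\dots,g_k\in G$, with $k=O(\mathcal E\ln n)$, such that every difference $f_i(x)-f_i(1)$ is a $\{-1,0,1\}$-combination of them.

*Proof.* Among these differences, take a maximal family with no nontrivial $\{-1,0,1\}$-relation. It has the spanning property, so we only need to bound $k$.

Let $\mu$ be the law of $Y$ when all users hold item $1$. For a difference $g$, the law of $Y+g$ is within $\eta$ of the output law on a neighbouring data set. By (1), $\sum_y\min\{\mu(y),\mu(y+g)\}\ge0.31$.

Let $\mathcal Y$ be the set of outputs attainable with at most $200\mathcal E$ abstentions. Then $\mu(\mathcal Y)\ge0.99$ and $|\mathcal Y|\le(n+1)^{200\mathcal E}$. Let $\psi$ be $\sqrt\mu\,\mathbf 1_{\mathcal Y}$, scaled to have unit norm. Its inner product with its translate by $g$ is at least $0.29$.

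Define a probability measure on the characters by $\sigma(\varphi)=|\sum_y\psi(y)\,\omega(-\varphi(y))|^2/|G|$. Parseval's identity gives $\mathbb E_\sigma\cos2\pi\varphi(g_j)\ge1/4$, and the Cauchy–Schwarz inequality gives $\sigma(\varphi)\le|\mathcal Y|/|G|$.

Since there are no relations, the product $\prod_j(1+\frac18\cos2\pi\varphi(g_j))$ has mean $1$ under a uniform character. Its mean under $\sigma$ is therefore at most $|\mathcal Y|$. By Jensen's inequality and the bound $\ln(1+z)\ge z-z^2$ for $|z|\le1/8$,
$$\ln|\mathcal Y|\ge k\big(\tfrac1{32}-\tfrac1{64}\big). \qquad\blacksquare$$

The second step uses accuracy. For $u\in\mathbb R^N$, put
$$V_i(\varphi,u)=1-\Big|\frac1N\sum_x\omega\big(\varphi(f_i(x))-u_x\big)\Big|^2 .$$
This is small when $\varphi$ maps the reports of user $i$ close to a rotation of the pattern $u$.

**Lemma 4.4.** For $u$ uniform on $[-1/2,1/2]^N$,
$$\mathbb E_u\min_\varphi\sum_iV_i(\varphi,u)=O(\mathcal E\ln^2n).$$

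*Proof.* Let the items $X_1,\dots,X_n$ be independent and uniform. By Markov's inequality, there is an abstaining set $S$ with $|S|\le6\mathcal E$ for which
$$Z=\mathcal A\Big(\sum_{i\notin S}f_i(X_i)\Big)-\Pi(X)$$
satisfies $\mathbb E|Z|^2\le3\mathcal E$.

*Step 1: smoothing the estimator.* Let $U$ be a uniformly random subset of $[n]\setminus S$, and put $Y_U=\sum_{i\in U}f_i(X_i)$. For some function $\mathcal A_U$,
$$Z_U:=\mathbb E[Z\mid X_U]=\mathcal A_U(Y_U)-\sum_{i\in U}\mathbf e_{X_i}.$$
Write $\mathrm{Inf}_i(F)=\mathbb E\,\mathrm{Var}_{X_i}(F)$, summed over coordinates when $F$ is a vector. The orthogonal Efron–Stein decomposition $Z=\sum_JZ^J$ gives
$$\mathbb E_U\sum_{i\in U}\mathrm{Inf}_i(Z_U)\le\sum_J|J|\,2^{-|J|}\,\mathbb E|Z^J|^2\le3\mathcal E/2. \tag{7}$$

*Step 2: a character for the users in $U$.* Fix $U$ and $u$. Let $\mu$ and $\mu_i$ be the laws of $Y_U$ and $Y_{U\setminus\{i\}}$. Define unit vectors in $\ell^2(G)$ by
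$$\Psi(y)=\sqrt{\mu(y)}\;\omega(\langle u,\mathcal A_U(y)\rangle),\qquad \Psi_{i,x}(z)=\Psi(z+f_i(x))\,\omega(-u_x).$$
Let $\sigma$ be the probability measure on characters defined from $\Psi$ as in Lemma 4.3. By Parseval's identity, the variance of the vector $\Psi_{i,x}$ over a uniform $x$ equals $\mathbb E_\sigma V_i(\varphi,u)$.

In $\Psi_{i,x}$, replace the factor $\sqrt{\mu(z+f_i(x))}$ by $\sqrt{\mu_i(z)}$. The squared norm of the change is at most the relative entropy of the law of $Y_U$ given $X_i=x$ with respect to $\mu$. Its average over $x$ is thus at most $I(X_i;Y_U)$. After the replacement, the variance equals $\mathrm{Inf}_i(\omega(\langle u,Z_U\rangle))$. Hence
$$\mathbb E_\sigma V_i(\varphi,u)\le2I(X_i;Y_U)+8\pi^2\,\mathrm{Inf}_i(\langle u,Z_U\rangle).$$

By independence and Lemma 4.3, $\sum_{i\in U}I(X_i;Y_U)\le H(Y_U)\le k\ln(2n+1)$. Summing over $i\in U$, averaging, and using (7), we obtain
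$$\mathbb E_{u,U}\min_\varphi\sum_{i\in U}V_i(\varphi,u)=O(\mathcal E\ln^2n). \tag{8}$$

*Step 3: from $U$ to all users.* Fix $u$. Classify the characters by the values $\varphi(g_1),\dots,\varphi(g_k)$, rounded to precision $1/(n(k+1))$. There are $e^{O(k\ln n)}$ classes. By Lemma 4.3, each $V_i$ varies by $O(1/n)$ within a class.

For a fixed character, the inequality $(1+e^{-V})/2\le e^{-V/4}$ on $[0,1]$ gives
$$\mathbb E_U\exp\Big(\tfrac14\sum_{i\notin S}V_i-\sum_{i\in U}V_i\Big)\le1 .$$
Summing over one representative of each class and applying Jensen's inequality,
$$\mathbb E_U\max_\varphi\Big(\tfrac14\sum_{i\notin S}V_i-\sum_{i\in U}V_i\Big)=O(k\ln n+1).$$
Together with (8) and $\sum_{i\in S}V_i\le6\mathcal E$, this proves the lemma. ∎

*Proof of Theorem 4.2.* A single character could be inaccurate precisely on the items that we want to select. We therefore add two independent ones.

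Draw $u,u'$ independently as in Lemma 4.4. Let $\varphi,\varphi'$ be the corresponding minimizers, with values $V_i,V_i'$. Let $2\pi c_i$ be the argument of the average in the definition of $V_i$. Since $|\omega(t)-1|\ge4\|t\|$,
$$\frac1N\sum_x\|\varphi(f_i(x))-u_x-c_i\|^2\le V_i/8 .$$
Say that $u$ *marks* the item $x$ for user $i$ if the corresponding term exceeds $V_i$. At most $N/8$ items are marked, and the marks depend only on $u$. Define the marks of $u'$ in the same way.

Divide the circle into $\kappa=\lfloor N/(100\ln N)\rfloor$ equal arcs. Given either $u$ or $u'$, the points $u_x+u_x'\bmod1$ are independent and uniform. Fix a user. By Chernoff bounds, with probability at least $1-N^{-2}$, every arc contains more than $N/(2\kappa)$ of these points, of which at most $N/(4\kappa)$ are marked by $u$ and at most $N/(4\kappa)$ by $u'$. In that case every arc contains an unmarked point, and we call the user *good*.

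By Markov's inequality, we can fix $u,u'$ so that at most $3n/N^2$ users are not good and $\sum_i(V_i+V_i')=O(\mathcal E\ln^2n)$. Put $\chi=\varphi+\varphi'$. For a good user, every point of the circle is within
$$\rho_i=1/\kappa+\sqrt{V_i}+\sqrt{V_i'}$$
of some value $\chi(f_i(x))$.

Give each user an item $x_i$ that minimizes $\|\chi(f_i(x_i))\|$. Since $\mathcal E\le\sqrt n$ and $N,n$ are large, some good user $j$ has $\rho_j\le1/4$. She has an item whose value is at distance at least $1/4$ from $\chi(f_j(x_j))$. Lemma 4.2 now gives
$$\frac1{512}\le\frac{2\mathcal E}n\cdot O\Big(\frac{n\ln^2N}{N^2}+\mathcal E\ln^2n\Big).$$
Thus $\mathcal E=\Omega(\min\{N^2/\ln^2N,\sqrt n/\ln n\})$. Lemma 4.1 supplies the remaining term. ∎

### 4.3 A Table Shared by All Users

**Theorem 4.3.** If $N\ge3$ and all users have the same table $f$, then $\mathcal E=\Omega(n)$.

*Proof.* We may assume that $\mathcal E\le n/100$, so $\eta\le1/50$. When all users hold $a$, the output is $f(a)$ times the number of participants. By Chebyshev's inequality and Lemma 4.1, this number is within $O(\sqrt{\mathcal E})$ of $np$ with probability at least $0.95$. The same holds for the number of participants among $n-1$ users.

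Change one item to $b$. By (1), some typical output of the first data set equals a typical output of the second in which the changed user participates. Hence $f(b)=k_{ab}f(a)$ for an integer $k_{ab}$ with $|k_{ab}|=O(\sqrt{\mathcal E})$.

If $k_{ab}k_{ba}=1$ for all $a\ne b$, then all encodings agree up to sign. Two items then have the same encoding, and $\mathcal E\ge n^2/2$.

Otherwise some $f(a)$ has order at most $|k_{ab}k_{ba}-1|=O(\mathcal E)$ in $G$. All encodings are multiples of $f(a)$, so the estimator takes $O(\mathcal E)$ values. There are $\Omega(n^2)$ count vectors supported on three fixed items, and each is within $\sqrt{\mathcal E}$ of one of these values. A ball of that radius contains $O(\mathcal E)$ of them. Hence $\mathcal E^2=\Omega(n^2)$. ∎

## 5 Related Work

**Sampling privacy.** Chaudhuri and Mishra [5] showed that the privacy of a released sample depends on the presence of rare values. Yang et al. [1] assume that no item is rare. We take their architecture, but use none of their theorems. Li et al. [6] and Bharadwaj and Cormode [7] avoid assumptions on the data by suppressing small counts. This needs a nonlinear operation before the aggregate is revealed, and the sampling rates analysed in [7] give squared error at least of order $n/\epsilon$. Joy and Gerla [8] let users give false answers at random. To our knowledge, the optimal error over fixed additive encodings, with sampling as the only randomness, has not been studied before.

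**Noise generation and randomness.** Dwork et al. [9] generate binomial noise from coins that are independent of the data. The last part of our privacy analysis is a multi-scale form of their binomial argument. Canonne et al. [10] and Kalinin and Pagh [11] study how much randomness a private mechanism needs. Our restriction concerns instead how the randomness enters the output.

**Lattices and additive combinatorics.** Analysing Gaussian integer combinations through the kernel lattice is due to Agrawal et al. [12]; see also Aggarwal and Regev [13]. Their vectors are random, and their Gaussians are wider than the smoothing parameter. Our vectors are modified by the data after the offsets are known, so Lemma 3.2 is designed to work without smoothing. Step 1 of Lemma 3.1 follows the least common denominator idea of Rudelson and Vershynin [14]. The Riesz products follow the method of Chang's lemma [15], and Lemma 4.3 adapts the dimension bound for symmetry sets found in Shkredov and Yekhanin [16]. The extraction of fair bits in Section 3.3 is the Bernoulli part decomposition [17].

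## 6 Conclusion

In this paper, we studied how far a change of encoding can improve sampling-based frequency estimation. Given $N^{2+o(1)}\mathrm{polylog}(n/\delta)$ users, user-dependent tables remove the assumption that all items are frequent, and they reduce the dependence of the squared count error on $n$ from linear to polylogarithmic. When also $n\ge N^4$, the error obtained is optimal over all groups and estimators, up to factors $N^{o(1)}$ and $\mathrm{polylog}(n/\delta)$.

The logarithmic factors in the construction are large, so it is not a practical protocol as it stands. The lower bounds assume fixed tables and a common sampling probability. For nonlinear schemes with $n$ much smaller than $N^4$, the optimal error remains open.
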